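# Sensitivity and Gradient Variance: A Short Proof under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis et al. (2021) state that when an architecture preserves activation variance, its gradient variance at depth $i$ is proportional to the $i$-th increment of its sensitivity. We give a short proof, with the exact constant, by following one perturbation forward through the network. The proof applies at every width and depth to residual and concatenation networks with bias-free linear or ReLU modules, independent symmetric weights, and normalization by constants. It also applies to any sufficiently regular block that preserves variance across nearby inputs. For Gaussian linear or ReLU modules, the result extends to LayerNorm at infinite width. Some such restriction is needed: if only the second moments of activations are preserved, the statement is false.

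## 1. Introduction

Deep networks are usually initialized so that their activations neither grow nor shrink with depth. Finding the size of their gradients normally takes a separate calculation. Davis et al. (2021) connect the two through **sensitivity** $\mathbb S$, the relative mean-square response of an activation to a random change of the weights. Their Theorem 1 says that, for any architecture preserving activation variance, the gradient variance of layer $i$ is proportional to $\mathbb S x_i-\mathbb S x_{i-1}$.

That statement is informal, and it cannot be proved in its broadest reading. We exhibit a network in which every block preserves the second moment of every input, but the gradient variances decrease with $i$ while the increments increase (Proposition 2).

Our first contribution is a two-step proof of a precise version (Theorem 1). The idea is that the layers above $i$ pass on a perturbation of $x_i$ without changing its mean square. Hence $\mathbb S x_i$ can be measured at the output, where it is visibly a partial sum of gradient variances. The proof needs no backward pass, path expansion, or width limit. It uses none of Propositions 1–4 of Davis et al.

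Our second contribution is to determine what the theorem needs. For bias-free linear and ReLU modules with symmetric weights and constant normalization, joined by weighted sums or concatenation, constant activation variance suffices. For black-box blocks, we also require that variance across nearby inputs be preserved. Among nondegenerate blocks that scale all perturbations equally, this requirement is necessary beyond the first layer (Proposition 3). We do not claim that softmax attention or input-dependent gates satisfy it.

We know of no treatment of the theorem other than the original. Its supplementary material was not available to us, so we cannot offer a line-by-line comparison of proofs.

## 2. Background and Preliminaries

We fix the class of networks (Section 2.1), then define gradient variance and review related analyses (Section 2.2).

For $u,v\in\mathbb R^n$, write
$$\langle u,v\rangle=\frac{u\cdot v}{n},\qquad |u|^2=\langle u,u\rangle,\qquad \mathbb V[u]=\mathbb E|u|^2,\qquad \mathrm{Var}[u]=\mathbb V[u-\mathbb Eu].$$
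The ordinary Euclidean norm is $\|u\|$.

### 2.1. Architectures

A network is a sequence of blocks
$$x_i=B_i(x_{i-1};\theta_i),\qquad i=1,\dots,N, \tag{1}$$
with output $f=x_N$. The scalar parameters are independent of one another and of $x_0$. They have mean zero and finite positive variances.

We write
$$B_i'(x;v)=\lim_{\delta\downarrow0}\frac{B_i(x+\delta v)-B_i(x)}{\delta}.$$
Throughout, networks are *regular*, meaning that:

- each block is locally Lipschitz in $x$ and has these one-sided derivatives;
- each $x_i$ is almost surely differentiable in $\theta$;
- the difference quotients above and in Definition 1 converge in mean square.

Appendix A checks regularity for all concrete networks in this paper.

**Special Case: Standard Blocks** A block is *standard* if, for constants $\alpha,\beta$,
$$B(x)=\alpha x+\beta F(x)\quad\text{or}\quad B(x)=\mathsf{concat}[\alpha x,\beta F(x)],$$
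where
$$F(x)=Wx\quad\text{or}\quad F(x)=W_2\,\mathsf{ReLU}(W_1x),$$
and each matrix has i.i.d. entries with a symmetric density. Dimensions, constants, and weight distributions may vary between layers.

**Normalization** Davis et al. write their networks as
$$\hat x_{i-1}=\mathsf{norm}(x_{i-1}),\qquad x_i=\begin{cases}x_{i-1}\oplus F_i(\hat x_{i-1})&\text{(pre-norm)}\\ \hat x_{i-1}\oplus F_i(\hat x_{i-1})&\text{(post-norm)}\end{cases}\tag{2}$$
with output $\hat x_N$. They treat normalization as leaving sensitivity unchanged, which is exact for $\mathsf{norm}(x)=x/\sqrt{\mathbb V[x]}$.

With this normalization, let $F_i$ be as above and let $\oplus$ be a weighted sum or a concatenation. Then each map $\hat x_{i-1}\mapsto\hat x_i$ is a standard block, and $\mathbb V[\hat x_i]=1$. Both placements are therefore instances of (1). LayerNorm itself is treated in Section 4.1.

### 2.2. Measures of stability

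**Activation variance** A network *preserves activation variance* if $\mathbb V[x_i]=1$ for $0\le i\le N$. This averages over weights as well as inputs. Variance across inputs alone is a different quantity, as Luther & Seung (2019) emphasize.

A block *preserves variance across nearby inputs* if, for all $x$ and all $v\ne0$, with $X$ uniform on $\{x,x+\delta v\}$,
$$\frac{\mathbb E_\theta \mathrm{Var}_X[B(X;\theta)]}{\mathrm{Var}[X]}\longrightarrow1\qquad\text{as }\delta\downarrow0. \tag{3}$$
This is a finite-width form of the criticality condition of Poole et al. (2016) and Schoenholz et al. (2016).

**Gradient variance** Let $\sigma_w^2$ be the variance of a scalar parameter $w$. Define
$$m_i=\sum_{w\in\theta_i}\sigma_w^2,\qquad G_i=\frac1{m_i}\sum_{w\in\theta_i}\sigma_w^2\,\mathbb V\!\left[\frac{\partial f}{\partial w}\right].$$
For a single i.i.d. matrix, $G_i$ is the mean-square gradient per entry. Davis et al. introduce gradient variance as the variance of a squared norm, but they calculate with second moments. We follow their calculations, and this reading agrees with their Table 1 (Section 3.3).

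Under fan-in initialization, $m_i$ does not depend on depth. A $d\times n$ matrix with entry variance $1/n$ has $m_i=d$. A ReLU module with hidden width $h$ and entry variances $2/n$ and $1/h$ has $m_i=2h+d$. Neither value involves the input dimension $n$.

**Output change** The closest precursor of the theorem is due to Liu et al. (2020), who estimate the output change of a Transformer as a sum over layers. Labatie (2018) studies depth by propagating a perturbation forward alongside the signal, as we do.

Links between forward and backward moments are also well established. Defazio & Bottou (2019) obtain them by assuming that gradients and activations are uncorrelated. Littwin et al. (2020) prove a finite-width duality for ResNets and DenseNets using sums over paths. Doshi et al. (2023) factor Jacobian norms across layers at infinite width, including with LayerNorm. The symmetry argument that we use for ReLU goes back to He et al. (2015); see Hanin (2018) for gradients at finite width. Our contribution is to combine these familiar ideas into a direct proof and to identify its hypotheses.

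## 3. Sensitivity

We recall the definition (Section 3.1), prove the theorem (Section 3.2), and apply it to common architectures (Section 3.3).

### 3.1. Definition

**Definition 1** (Sensitivity; Davis et al., 2021)**.** Let $\tilde\theta$ be an independent copy of $\theta$. Then
$$\mathbb Sx_i=\frac1{\mathbb V[x_i]}\lim_{\delta\to0}\mathbb V\!\left[\frac{x_i(\theta+\delta\tilde\theta)-x_i(\theta)}{\delta}\right].$$

In particular $\mathbb Sx_0=0$, and multiplying $x_i$ by a nonzero constant does not change $\mathbb Sx_i$.

For a set $I$ of layers, the response of $x_j$ to perturbing only those layers is
$$\partial_Ix_j=\sum_{k\in I}\sum_{w\in\theta_k}\tilde w\,\frac{\partial x_j}{\partial w}.$$
We abbreviate $\partial_{\{i\}}$ to $\partial_i$. By regularity, $\mathbb Sx_i=\mathbb V[\partial_{\{1,\dots,i\}}x_i]/\mathbb V[x_i]$.

### 3.2. Sensitivity and Gradient Variance

**Theorem 1.** *Suppose that a regular network preserves activation variance, and that each block either is standard or preserves variance across nearby inputs. Then for $1\le i\le N$,*
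$$m_i\,G_i=\mathbb Sx_i-\mathbb Sx_{i-1}=\mathbb V[\partial_ix_i].$$
*In particular, $G_i$ is proportional to $\mathbb Sx_i-\mathbb Sx_{i-1}$ when $m_i$ is independent of $i$.*

*Proof.* **Step 1: one block preserves the size of a perturbation.** We show that for all fixed $x,v$,
$$\mathbb V[B_j'(x;v)]=|v|^2. \tag{4}$$
A uniform variable on $\{a,b\}$ has variance $|a-b|^2/4$, so (3) is a restatement of (4). It remains to treat a standard block.

A matrix with $n$ columns and independent centered entries of variance $\sigma^2$ multiplies the mean square of any independent vector by $n\sigma^2$. A subsequent ReLU halves the result. Indeed, for a row $a$, the derivative $r(a)$ of $\mathsf{ReLU}(a\cdot x)$ in direction $v$ satisfies $r(a)^2+r(-a)^2=(a\cdot v)^2$, even when $a\cdot x=0$, and $a$ is distributed as $-a$. Finally, $F'(x;v)$ has mean zero because the last matrix does, so it has no cross term with $\alpha v$.

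Thus $\mathbb V[B_j'(x;v)]=\chi|v|^2$ for a constant $\chi$. Positive homogeneity gives $B_j'(x;x)=B_j(x)$. Taking $x=v=x_{j-1}$ and averaging yields $\mathbb V[x_j]=\chi\,\mathbb V[x_{j-1}]$, so $\chi=1$.

**Step 2: measure the perturbation at the output.** Let $I\subseteq\{1,\dots,i\}$. For $j>i$, the chain rule gives $\partial_Ix_j=B_j'(x_{j-1};\partial_Ix_{j-1})$. Both arguments are independent of $\theta_j$, so we may condition on them and apply (4). Hence
$$\mathbb V[\partial_Ix_i]=\mathbb V[\partial_Ix_{i+1}]=\dots=\mathbb V[\partial_If]=\sum_{k\in I}m_kG_k .$$
The last equality holds because the $\tilde w$ are centered and independent of each other and of $(x_0,\theta)$.

Taking $I=\{1,\dots,i\}$ gives $\mathbb Sx_i=\sum_{k\le i}m_kG_k$, and subtraction proves the first claimed equality. Taking $I=\{i\}$ proves the second. ∎

The factor $m_i$ cannot be dropped in general. If a linear module's weights are multiplied by $c$ and its coefficient $\beta$ by $1/c$, all activations and sensitivities are unchanged, but $G_i$ is divided by $c^2$.

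### 3.3. Results for Established Architectures

Consider (2) with constant normalization, $x_0\in\mathbb R^d$, and $\mathbb V[x_0]=1$. Take linear modules with output dimension $d$ and entry variance $1/\text{fan-in}$.

For the pre-norm residual network, $\mathbb V[x_i]=i+1$, so
$$\partial_i\hat x_i=\frac{\tilde W_i\hat x_{i-1}}{\sqrt{i+1}},\qquad d\,G_i=\mathbb V[\partial_i\hat x_i]=\frac1{i+1}.$$
In general, $\mathbb V[\partial_i\hat x_i]$ is the fraction of $\mathbb V[x_i]$ contributed by the $i$-th module. This gives Table 1, whose entries match the corresponding rates reported by Davis et al.

*Table 1.* Exact values at every width. Here $H_n=1+\dots+1/n$.

| Architecture | $x\oplus y$ | $d\,G_i=\mathbb Sx_i-\mathbb Sx_{i-1}$ | $\mathbb Sx_N$ |
|---|---|---|---|
| Feedforward | $y$ | $1$ | $N$ |
| Residual, post-norm | $x+y$ | $1/2$ | $N/2$ |
| Residual, pre-norm | $x+y$ | $1/(i+1)$ | $H_{N+1}-1$ |
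| Weighted, post-norm | $(1-g)x+gy$ | $\frac{g^2}{g^2+(1-g)^2}$ | $\frac{Ng^2}{g^2+(1-g)^2}$ |
| RescaleNet | $\sqrt{1-1/i}\,x+\sqrt{1/i}\,y$ | $1/i$ | $H_N$ |
| Catformer | $\mathsf{concat}[x,y]$ | $1/(i+1)$ | $H_{N+1}-1$ |

## 4. Scope of the Theorem

We extend the identity to LayerNorm (Section 4.1) and show why it needs a condition on the blocks (Section 4.2). Theorem 1 does not depend on these results, which are proved in Appendices B and C.

### 4.1. Layer Normalization

Let $Pu=u-\langle u,\mathbf 1\rangle\mathbf 1$ and fix $\varepsilon>0$. LayerNorm (Ba et al., 2016), without learned gain or bias, is
$$\mathsf{LN}(u)=\frac{Pu}{\sqrt{|Pu|^2+\varepsilon}}.$$

**Proposition 1** (LayerNorm)**.** *Consider (2) with $\mathsf{norm}=\mathsf{LN}$, standard Gaussian input, and output $f=\hat x_N$. Let the modules and combinations be those of standard blocks, with $\beta\neq0$. Give each matrix centered Gaussian entries of variance $a/\text{fan-in}$, where $a>0$ may depend on the matrix. Fix the depth and all these constants, and let all widths be fixed multiples of $d$. Then $m_iG_i/\mathbb V[f]$ and $\mathbb Sx_i-\mathbb Sx_{i-1}$ converge to the same limit as $d\to\infty$.*

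### 4.2. Necessity of the Hypothesis

Gradients can explode while activations remain controlled (Philipp et al., 2017; Yang et al., 2019). The following exactly solvable example shows that this phenomenon can break the proportionality.

**Proposition 2** (Counterexample)**.** *Identify $\mathbb R^2$ with $\mathbb C$, let $x_0$ be standard Gaussian in $\mathbb R^2$, and set*
$$B_i(x)=w_i\,\frac{x^2}{\|x\|},\qquad B_i(0)=0.$$
*The parameters are the real and imaginary parts of $w_i$, each distributed as $\mathcal N(0,\tfrac12)$. Then $m_i=1$, and $B_i(x)$ has mean zero and $\mathbb V[B_i(x)]=|x|^2$ for every $x$. However,*
$$G_i=\frac{1+4^{N-i}}2,\qquad \mathbb Sx_i-\mathbb Sx_{i-1}=\frac{1+4^{i-1}}2 .$$

The two sequences are reversals of each other, and they are not proportional for any $N\ge2$.

For blocks that scale all perturbations equally, we can say exactly when proportionality holds.

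**Proposition 3** (Converse)**.** *Suppose that a regular network preserves activation variance and that $\mathbb V[\partial_ix_i]>0$ for every $i\geq 1$. Suppose also that there are constants $\chi_i>0$ with $\mathbb V[B_i'(x;v)]=\chi_i|v|^2$ for all $x,v$. Then there is a constant $c$ such that $m_iG_i=c\,(\mathbb Sx_i-\mathbb Sx_{i-1})$ for all $i$ if and only if $\chi_2=\dots=\chi_N=1$.*

Within this class, the conclusion of the theorem forces every block after the first to satisfy (3).

## 5. Conclusion

When blocks preserve the mean square of both activations and perturbations, sensitivity is a running sum of gradient variances weighted by $m_i$. For standard blocks, preserving activations already implies preserving perturbations. For other blocks, including attention and gates, the second property is an additional condition that has to be checked.

## A. Regularity

Standard networks, and those of Propositions 1 and 2, are built from two kinds of operation. The first is multiplication by independent random matrices, which includes complex multiplication. The second is application of fixed Lipschitz maps that send $0$ to $0$ and have one-sided directional derivatives. The blocks therefore have such derivatives too.

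Let $K=\prod_W(1+\|W\|_{\mathrm{op}}+\|\tilde W\|_{\mathrm{op}})$, with the product over all weight matrices. Induct over the operations, using
$$(W+\delta\tilde W)u'-Wu=W(u'-u)+\delta\tilde Wu'.$$
This gives a deterministic $C$ such that each block is $CK$-Lipschitz in $x$ and
$$|x_i(\theta+\delta\tilde\theta)-x_i(\theta)|\le CK\,|\delta|\,|x_0|\qquad\text{for }|\delta|\le1.$$
By independence, $K$ and $K|x_0|$ are square-integrable.

For fixed $x_0$, the map $\theta\mapsto x_i$ is locally Lipschitz. Rademacher's theorem states that a locally Lipschitz map between Euclidean spaces is differentiable almost everywhere. Since $\theta$ has a density, $x_i$ is almost surely differentiable. Dominated convergence now gives both mean-square limits.

## B. Proof of Proposition 1

We use the usual Gaussian moment recursion (Poole et al., 2016) to show that each LayerNorm can be replaced by a constant scaling.

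Fix $I$, and write $\dot u=\partial_Iu$ for any vector $u$ computed by the network. Say that $u$ has *type* $(q,t)$ if, in probability as $d\to\infty$,
$$|u|^2\to q>0,\qquad|\dot u|^2\to t,\qquad\langle u,\dot u\rangle\to0 .$$
Call $u$ *balanced* if also $\langle u,\mathbf 1\rangle\to0$ and $\langle\dot u,\mathbf 1\rangle\to0$. The input is balanced of type $(1,0)$. Types propagate by four rules.

- **LayerNorm.** Let $u$ be balanced of type $(q,t)$, and put $s^2=|Pu|^2+\varepsilon$. The derivative of $\mathsf{LN}(u)$ is
$$P\dot u/s-\langle Pu,P\dot u\rangle Pu/s^3 .$$
The second term tends to zero in the norm $|\cdot|$. So $\mathsf{LN}(u)$ is balanced of type $(q,t)/(q+\varepsilon)$, as is $u/\sqrt{q+\varepsilon}$.

- **Matrix.** Let $u$ have type $(q,t)$. Set $\iota=1$ if the layer of $W$ belongs to $I$, and $\iota=0$ otherwise. Condition on all earlier vectors and their derivatives. The coordinate pairs $(g,h)$ of $(Wu,\;W\dot u+\iota\tilde Wu)$ are then i.i.d. centered Gaussians, with covariance tending to $a\,\mathrm{diag}(q,t+\iota q)$. By Chebyshev's inequality, $Wu$ is balanced of type $a\,(q,t+\iota q)$.

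- **ReLU after a matrix.** On the event $u\ne0$, whose probability tends to $1$, each pair becomes $\mathbf 1_{g>0}(g,h)$ almost surely. By symmetry, its second-moment matrix is halved. Chebyshev's inequality gives type $\frac a2(q,t+\iota q)$. This vector need not be balanced, but the matrix rule applied next does not require that.

- **Combination.** Condition on everything before the module's last matrix. Pair the module output or its derivative with the skip vector or its derivative. Each such inner product has conditional mean zero and conditional variance $O(1/d)$ in probability, so it tends to zero. The combined vector is therefore balanced, and the two types add with weights $\alpha^2$ and $\beta^2$. For concatenation, these weights are multiplied by the respective fractions of coordinates.

Every vector thus has a type, and its value of $q$ does not depend on $I$. Define a second network by replacing each LayerNorm with division by the corresponding $\sqrt{q+\varepsilon}$. It obeys the same rules, so it has the same types.

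In both networks, $\mathbb E|u|^4$ and $\mathbb E|\dot u|^4$ are bounded uniformly in $d$. This follows by induction from two facts. First, Jensen's inequality gives $\mathbb E|Wz|^4\le3a^2\,\mathbb E|z|^4$ for $z$ independent of $W$. Second, all other operations fix $0$ and have Lipschitz constants bounded in $d$; for LayerNorm the bound is $\varepsilon^{-1/2}$. Uniform integrability now gives $\mathbb V[u]\to q$ and $\mathbb V[\dot u]\to t$.

Consequently each of
$$\mathbb Sx_i=\frac{\mathbb V[\partial_{\{1,\dots,i\}}x_i]}{\mathbb V[x_i]},\qquad \frac{m_iG_i}{\mathbb V[f]}=\frac{\mathbb V[\partial_if]}{\mathbb V[f]}$$
has the same limit in the two networks. Rescaling the states of the second network to unit second moment leaves these ratios unchanged and gives a network of standard blocks. Theorem 1 applies to it for every $d$, and passing to the limit proves the claim. ∎

## C. Proofs for Section 4.2

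**Proof of Proposition 2.** The moment claims follow from $\mathbb Ew_i=0$, $\mathbb E\|w_i\|^2=1$, and $\|B_i(x)\|=\|w_i\|\|x\|$. Iterating the blocks gives
$$\|x_j\|=\|x_0\|\prod_{k\le j}\|w_k\|,\qquad \arg x_j\equiv2^j\arg x_0+\sum_{k\le j}2^{j-k}\arg w_k\pmod{2\pi}.$$

Fix $k\le j$ and let $\zeta=\tilde w_k/w_k$. Perturbing $w_k$ changes $\log\|x_j\|$ at rate $\operatorname{Re}\zeta$ and $\arg x_j$ at rate $2^{j-k}\operatorname{Im}\zeta$. Hence
$$|\partial_kx_j|^2=|x_j|^2\left((\operatorname{Re}\zeta)^2+4^{j-k}(\operatorname{Im}\zeta)^2\right).$$
Given $(x_0,\theta)$, both parts of $\zeta$ have second moment $1/(2\|w_k\|^2)$. Also $\mathbb E\big[|x_j|^2/\|w_k\|^2\big]=1$. Therefore
$$\mathbb V[\partial_kx_j]=\frac{1+4^{j-k}}2 .$$
Taking $j=N$ gives $G_k$. Responses to different layers are uncorrelated, so $\mathbb Sx_i=\sum_{r=0}^{i-1}(1+4^r)/2$, which gives the increments. ∎

**Proof of Proposition 3.** Put $\ell_i=\mathbb V[\partial_ix_i]$. Repeating Step 2 of Theorem 1, with a factor $\chi_j$ at block $j$, gives
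$$m_iG_i=\ell_i\,\chi_{i+1}\cdots\chi_N,\qquad \mathbb Sx_i=\chi_i\,\mathbb Sx_{i-1}+\ell_i .$$
Since $\mathbb Sx_0=0$, the condition $\chi_2=\dots=\chi_N=1$ gives proportionality with $c=1$.

Conversely, assume proportionality. The case $i=1$ gives $c=\chi_2\cdots\chi_N$. Suppose that $i\ge2$ is the least index with $\chi_i\ne1$. Then $c=\chi_i\cdots\chi_N$, and proportionality at layer $i$ reads
$$\ell_i/\chi_i=\ell_i+(\chi_i-1)\,\mathbb Sx_{i-1}.$$
Both $\ell_i$ and $\mathbb Sx_{i-1}$ are positive, so one side is strictly less than $\ell_i$ and the other is strictly greater. This is a contradiction. ∎
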